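\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\LARGE\bf On the Heavy-Traffic Limit of \textit{c}-Weighted MaxWeight Scheduling in Saturated Input-Queued Switches: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the heavy-traffic formula of Lu, Maguluri, Squillante and Suk, with its normalization corrected, for the mean weighted queue length of an input-queued switch under cost-weighted MaxWeight scheduling. The assumptions are theirs: all ports are saturated, all limiting rates are positive, and arrivals are independent and bounded with converging variances. One elementary inequality replaces the collapse onto a cone and the tail bounds for Markov chains on which earlier proofs rest.
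\end{abstract}

\section{Introduction}
Input-queued switches are a standard model for scheduling in data center networks. MaxWeight scheduling is throughput optimal for them~\cite{TE,MAW}, and Stolyar~\cite{Sto} determined its heavy-traffic behavior under complete resource pooling. With all ports saturated, Maguluri and Srikant~\cite{MS} found the heavy-traffic limit of the scaled mean total queue length by the drift method of~\cite{ES}. Lu, Maguluri, Squillante and Suk~\cite[Theorem~III.1]{LMSS} extended this formula to arbitrary positive costs $c_{ij}$ and the corresponding $c$-weighted MaxWeight algorithm.

The difficult step is state space collapse. The proofs known to us, including the later ones for generalized switches~\cite{HM} and for low-complexity algorithms~\cite{JM}, treat it as in~\cite{MS}. The queue vector is projected onto a cone. The drift of its distance from the cone is bounded through a difference of two quadratic drifts. These are estimated separately, using the polar cone, to obtain a negative drift at loads close to one. The exponential tail bounds of Hajek~\cite{Haj} or of Bertsimas, Gamarnik and Tsitsiklis~\cite{BGT} then convert this drift into moments. Finiteness of the second moment of the queue vector itself requires a further argument.

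We replace all of these steps by one inequality. Let $G$ be the steady-state gap between the weight of the chosen schedule and the weight of the arrival rate vector. For bounded arrivals, expanding a single square shows that
\[
\E[(G-m)_+]\le B\,\pr(G>m)\qquad\text{for every } m\ge0,
\]
with $B$ independent of the load. Integration over $m$ bounds $\E[G^2]$, and this yields both the collapse and the finiteness that are needed, at every load below one. Beyond elementary probability and linear algebra, the proof of the formula uses only Birkhoff's theorem. It also extends, in a few lines, to arrivals whose squares are uniformly integrable.

The case $m=0$ is the classical stability argument of~\cite{TE}, which uses the squared distance from the origin. We use the squared distance from a sublevel set of the gap. Related ideas are familiar in optimization. Huang and Neely~\cite{HN} view MaxWeight as a stochastic subgradient method and track its distance from a dual optimum, Law, Walton and Yang~\cite{LWY} apply Hajek's argument to such methods, and Yang and Lin~\cite{YL} compare subgradient iterates with a nearest point of a sublevel set. We have not seen the stationary inequality above elsewhere. The other two ingredients are not new. Lemma~\ref{lem:gap} is a linear version of the perturbation argument in~\cite{ES,MS}, and the closing drift computation is that of~\cite{MBS,LMSS}. Both are proved here in full.

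The model is set out in \S\ref{sec:model} and the proof is in \S\ref{sec:HT}, where Remark~\ref{rem:norm} explains a superfluous factor $c_{ij}$ in the formula printed in~\cite{LMSS}. Unbounded arrivals are treated in the appendix.

\section{Model and Formulation}\label{sec:model}
An $n\times n$ switch has one queue for each input $i$ and output $j$, with cost $c_{ij}>0$. We regard vectors in $\R^{n^2}$ as matrices. \emph{All inner products, norms and projections are weighted by the costs}:
\[
\ip{x}{y}:=\sum_{ij}c_{ij}x_{ij}y_{ij},\qquad \norm{x}^2:=\ip{x}{x}.
\]
Write $\one$ for the all-ones matrix, $e_{ij}$ for the standard basis matrices, $c_{\max}:=\max_{ij}c_{ij}$, and $x_+$ for the entrywise positive part of $x$.

The set $\cP$ of schedules consists of the permutation matrices. Let $\cF$ be the set of nonnegative matrices whose row and column sums all equal one. Birkhoff's theorem~\cite{Bir} states that $\cF$ is the convex hull of $\cP$.

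In slot $t$, the $c$-weighted MaxWeight algorithm observes the queue lengths $Q(t)\in\mathbb{Z}_+^{n^2}$ and selects
\[
S(t)\in\arg\max_{s\in\cP}\ip{Q(t)}{s},
\]
choosing uniformly among the maximizers. Then $A_{ij}(t)$ packets arrive at queue $(i,j)$, and $Q(t+1)=(Q(t)+A(t)-S(t))_+$. The arrivals are independent across queues and slots, and identically distributed across slots.

We work with a single slot in steady state. Let $Q$ have any stationary distribution, let $S$ be the schedule chosen at $Q$, and let $A$ be the arrival vector, which is independent of $(Q,S)$. The next state
\begin{equation}\label{eq:dyn}
Q':=(Q+A-S)_+=Q+A-S+U
\end{equation}
has the same law as $Q$. The unused service $U$ defined by \eqref{eq:dyn} satisfies
\begin{equation}\label{eq:U}
U_{ij}\in\{0,1\},\qquad U_{ij}\le S_{ij},\qquad \ip{Q'}{U}=0 .
\end{equation}
The quantity of interest is the mean cost $\E[\sum_{ij}c_{ij}Q_{ij}]=\E\ip{Q}{\one}$.

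\section{Heavy Traffic Analysis}\label{sec:HT}
We consider the \emph{base family} of switches of~\cite{LMSS}. Fix $\nu\in\cF$ with all $\nu_{ij}>0$, and an integer $A_{\max}\ge1$. In the switch indexed by $\epsilon\in(0,1)$, the arrivals have mean $\lambda:=(1-\epsilon)\nu$ and variances $(\sigma^{(\epsilon)}_{ij})^2$, and satisfy $A_{ij}\le A_{\max}$. The index $\epsilon$ is usually suppressed. The constants
\[
B:=A_{\max}^2\sum_{ij}c_{ij},\qquad \delta:=\min_{ij}\nu_{ij}\sqrt{c_{ij}}>0
\]
do not depend on $\epsilon$, and $\norm{A-S}^2\le B$.

Let $x_\parallel$ be the orthogonal projection of $x$ onto the linear space
\[
\cS:=\Big\{x:\ x_{ij}=\frac{w_i+\tilde w_j}{c_{ij}}\ \text{ for some } w,\tilde w\in\R^n\Big\},
\]
and put $x_\perp:=x-x_\parallel$. For $x\in\cS$ we have $\ip{x}{y}=\sum_{ij}(w_i+\tilde w_j)y_{ij}$, so $\cS^\perp$ is the space of matrices with zero row and column sums. In particular, all members of $\cF$ have the same projection:
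\begin{equation}\label{eq:same}
S_\parallel=\nu_\parallel=\tfrac1n\one_\parallel .
\end{equation}

\subsection{State Space Collapse}
Define the \emph{gap} at a point $q\in\R_+^{n^2}$ by
\[
g(q):=\max_{s\in\cP}\ip{q}{s-\lambda},
\]
and write $G:=g(Q)$ and $G':=g(Q')$. The MaxWeight rule says exactly that $G=\ip{Q}{S-\lambda}$. The gap controls both of the quantities that we need to bound.

\begin{lemma}\label{lem:gap}
For every $q\in\R_+^{n^2}$, we have $g(q)\ge\delta\norm{q_\perp}+\delta\epsilon\norm{q}$.
\end{lemma}
\begin{proof}
Let $v:=q_\perp/\norm{q_\perp}$, or $v:=0$ if $q_\perp=0$. Then $v$ has zero row and column sums, and $\delta|v_{ij}|\le\delta/\sqrt{c_{ij}}\le\nu_{ij}$. Hence $\nu+\delta v\in\cF$, and Birkhoff's theorem gives
\[
g(q)\ge\ip{q}{\nu+\delta v-\lambda}=\delta\norm{q_\perp}+\epsilon\ip{q}{\nu}.
\]
Finally, $\ip{q}{\nu}\ge\delta\sum_{ij}\sqrt{c_{ij}}\,q_{ij}\ge\delta\norm{q}$.
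\end{proof}

\begin{proposition}\label{prop:gap}
For every switch in the base family and every $m\ge0$,
\begin{equation}\label{eq:excess}
\E[(G-m)_+]\le B\,\pr(G>m).
\end{equation}
Consequently, with $M:=\sqrt2B/\delta$,
\begin{equation}\label{eq:ssc}
\E\norm{Q_\perp}^2\le M^2,\qquad \E\norm{Q}^2\le M^2/\epsilon^2 .
\end{equation}
\end{proposition}
\begin{proof}
The set $L:=\{q\in\R_+^{n^2}:g(q)\le m\}$ is closed and contains $0$. Let $V(q)$ be the squared distance from $q$ to $L$, and let $k=k(Q)$ be a point of $L$ nearest to $Q$. We claim that
\begin{equation}\label{eq:step}
V(Q')-V(Q)\le2\ip{Q-k}{A-S}+B\,\ind\{G>m\text{ or }G'>m\}.
\end{equation}
If $Q$ and $Q'$ both lie in $L$, then $k=Q$ and both sides vanish. Otherwise the indicator equals one. Since $k\ge0$, taking the positive part of a matrix cannot move any entry away from the corresponding entry of $k$. Thus
\[
V(Q')\le\norm{Q'-k}^2\le\norm{(Q-k)+(A-S)}^2\le V(Q)+2\ip{Q-k}{A-S}+B,
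\]
which proves \eqref{eq:step}. Next,
\begin{equation}\label{eq:mean}
\E\big[\ip{Q-k}{A-S}\,\big|\,Q,S\big]=\ip{k}{S-\lambda}-G\le g(k)-G\le-(G-m)_+ ,
\end{equation}
because $g(k)\le m$ always, and $k=Q$ when $G\le m$.

We truncate so that no moment of $Q$ has to be assumed finite. For $N>0$,
\[
\min\{V(Q'),N\}-\min\{V(Q),N\}\le\big(V(Q')-V(Q)\big)\,\ind\{V(Q)\le N\},
\]
and the left side has mean zero by stationarity. On the event $\{V(Q)\le N\}$, which is determined by $Q$, all terms of \eqref{eq:step} are bounded. Taking expectations and using \eqref{eq:step} and \eqref{eq:mean}, we obtain
\[
2\,\E\big[(G-m)_+\,\ind\{V(Q)\le N\}\big]\le B\,\pr(G>m\text{ or }G'>m)\le2B\,\pr(G>m).
\]
Letting $N\to\infty$ gives \eqref{eq:excess}.

By Lemma~\ref{lem:gap} we have $G\ge0$, so the case $m=0$ shows that $\E[G]\le B$. Integrating \eqref{eq:excess} then yields
\[
\E[G^2]=2\int_0^\infty\E[(G-m)_+]\,dm\le2B\int_0^\infty\pr(G>m)\,dm=2B\,\E[G]\le2B^2,
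\]
and \eqref{eq:ssc} follows from Lemma~\ref{lem:gap}.
\end{proof}

\begin{remark}
The existence of a steady state is classical~\cite{TE} and is presupposed in~\cite{LMSS}. It can also be read off here. Expanding the square with $k=0$ shows that the drift of $\norm{Q(t)}^2$ at a state $q$ is at most $B-2g(q)\le B-2\delta\epsilon\norm{q}$. This is at most $-1$ outside a finite set, which is Foster's criterion.
\end{remark}

\subsection{Weighted Sum of Queue Lengths in Heavy Traffic}
\begin{theorem}\label{thm:main}
Let $r_{ij}:=\norm{(e_{ij})_\parallel}^2$. There is a constant $C$, depending only on $n$, $c$, $\nu$ and $A_{\max}$, such that every switch in the base family, in steady state under $c$-weighted MaxWeight, satisfies
\begin{equation}\label{eq:rate}
\bigg|\,\epsilon\,\E\Big[\sum_{ij}c_{ij}Q_{ij}\Big]-\frac n2\sum_{ij}(\sigma_{ij}^{(\epsilon)})^2\,r_{ij}\bigg|\le C\sqrt\epsilon .
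\end{equation}
In particular, if $(\sigma^{(\epsilon)}_{ij})^2\to\sigma^2_{ij}$ for all $i,j$ as $\epsilon\downarrow0$, then
\begin{equation}\label{eq:limit}
\lim_{\epsilon\downarrow0}\epsilon\,\E\Big[\sum_{ij}c_{ij}Q_{ij}\Big]=\frac n2\sum_{ij}\sigma_{ij}^2\,r_{ij}=\frac n2\ip{\sigma^2}{\zeta},
\qquad \zeta_{ij}:=\frac{r_{ij}}{c_{ij}} .
\end{equation}
\end{theorem}
\begin{proof}
All expectations below are finite by \eqref{eq:ssc}. Summing the entries of \eqref{eq:dyn} and taking expectations gives $\E[\sum_{ij}U_{ij}]=n-n(1-\epsilon)=n\epsilon$. Hence $\E\norm{U}^2\le c_{\max}n\epsilon$ by \eqref{eq:U}.

By \eqref{eq:dyn} and \eqref{eq:same},
\[
Q'_\parallel-U_\parallel=Q_\parallel+(A-\nu)_\parallel .
\]
Take the expected squared norm of both sides. The terms $\E\norm{Q'_\parallel}^2$ and $\E\norm{Q_\parallel}^2$ cancel. On the left, $\ip{Q'_\parallel}{U_\parallel}=\ip{Q'_\parallel}{U}=-\ip{Q'_\perp}{U}$ by \eqref{eq:U}. On the right, $A-\nu$ is independent of $Q$ and has mean $-\epsilon\nu$. Therefore
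\begin{equation}\label{eq:identity}
2\epsilon\,\E\ip{Q_\parallel}{\nu}=\E\norm{(A-\nu)_\parallel}^2-\E\norm{U_\parallel}^2-2\,\E\ip{Q'_\perp}{U}.
\end{equation}
For the left side of \eqref{eq:identity}, equations \eqref{eq:same} and \eqref{eq:ssc} give
\[
n\ip{Q_\parallel}{\nu}=\ip{Q_\parallel}{\one}=\sum_{ij}c_{ij}Q_{ij}-\ip{Q_\perp}{\one},
\qquad |\E\ip{Q_\perp}{\one}|\le M\norm{\one}.
\]
For the right side, write $A-\nu=\sum_{ij}(A_{ij}-\lambda_{ij})e_{ij}-\epsilon\nu$. The coefficients $A_{ij}-\lambda_{ij}$ are independent and centered, so
\[
\E\norm{(A-\nu)_\parallel}^2=\sum_{ij}(\sigma^{(\epsilon)}_{ij})^2\,r_{ij}+\epsilon^2\norm{\nu_\parallel}^2 .
\]
Lastly, $\E\norm{U_\parallel}^2\le c_{\max}n\epsilon$, and the Cauchy--Schwarz inequality with \eqref{eq:ssc} gives $|\E\ip{Q'_\perp}{U}|\le M\sqrt{c_{\max}n\epsilon}$. Multiplying \eqref{eq:identity} by $n/2$ and substituting proves \eqref{eq:rate}, and hence \eqref{eq:limit}.
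\end{proof}

\begin{remark}\label{rem:norm}
In \eqref{eq:limit}, $\zeta_{ij}$ is the squared norm of the projection of the unit vector $e_{ij}/\norm{e_{ij}}$. Theorem~III.1 of~\cite{LMSS} is printed with $\zeta_{ij}=r_{ij}$ inside the weighted inner product, which counts $c_{ij}$ once too often. That version cannot hold as written. Multiplying all costs by $a>0$ leaves the algorithm unchanged and so multiplies the limit by $a$, whereas it multiplies the printed expression by $a^2$. The extra factor enters in the last display of the appendix of~\cite{LMSS}, where $c_{ij}f_{ij}^2$ is replaced by $\ip{f}{e_{ij}}^2=c_{ij}^2f_{ij}^2$ for a basis vector $f$ of $\cS$. With this slip corrected, their statement is \eqref{eq:limit}.
\end{remark}

\subsection{Explicit Expression for Heavy Traffic Limit}
The projection $x_\parallel$ is the point of least norm in $x+\cS^\perp$. Therefore
\[
r_{ij}=\min\Big\{\sum_{ab}c_{ab}\,x_{ab}^2:\ x\text{ has the same row and column sums as }e_{ij}\Big\}.
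\]
Such an $x$ is a unit flow from input $i$ to output $j$ in the complete bipartite graph on the ports. If edge $(a,b)$ is given resistance $c_{ab}$, then $r_{ij}$ is the least energy of such a flow, that is, the effective resistance between the two ports.

For unit costs, $(e_{ij})_\parallel$ has entries $(\ind\{a=i\}+\ind\{b=j\})/n-1/n^2$, since this matrix lies in $\cS$ and has the required row and column sums. Thus $r_{ij}=\ip{e_{ij}}{(e_{ij})_\parallel}=(2n-1)/n^2$, and \eqref{eq:limit} becomes the value $(1-\frac1{2n})\sum_{ij}\sigma_{ij}^2$ found in~\cite{MS}.

\section{Conclusions}
For a fully saturated switch with positive rates and independent bounded arrivals, the heavy-traffic formula for $c$-weighted MaxWeight follows from expanding two squares in a single stationary slot. The squared distance from a sublevel set of the gap supplies all the moment bounds that are needed. The squared norm of a linear projection then gives the limit.

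\appendix[Unbounded Arrivals]
The following extension is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}
In the base family, replace the bound $A_{ij}\le A_{\max}$ by the assumption that the variables $A_{ij}^2$ are uniformly integrable over $\epsilon\in(0,1)$. If $(\sigma^{(\epsilon)}_{ij})^2\to\sigma^2_{ij}$ for all $i,j$, then \eqref{eq:limit} holds.
\end{proposition}
\begin{proof}
The variables $Z:=\norm{A-S}^2\le\norm{A}^2+nc_{\max}$ are uniformly integrable. Inequality \eqref{eq:step} holds with $Z$ in place of $B$, and its terms are integrable on $\{V(Q)\le N\}$. The proof of Proposition~\ref{prop:gap} therefore gives
\[
2\,\E[(G-m)_+]\le\E\big[Z\,\ind\{G>m\text{ or }G'>m\}\big].
\]
The case $m=0$ shows that $\sup_\epsilon\E[G]<\infty$. By Markov's inequality, the event on the right then has probability $O(1/m)$ uniformly in $\epsilon$. Uniform integrability of $Z$ gives $\sup_\epsilon\E[(G-m)_+]\to0$ as $m\to\infty$.

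By Lemma~\ref{lem:gap}, $\sup_\epsilon\E\norm{Q_\perp}<\infty$, and $\E\norm{Q}<\infty$ for each $\epsilon$. Since $\norm{Q'-Q}\le\norm{A}+\sqrt{nc_{\max}}$ and $A$ is independent of $Q$, the difference $\norm{Q'_\parallel}^2-\norm{Q_\parallel}^2$ is integrable. It has mean zero, as one sees by truncating both terms at $N$ and using dominated convergence. Hence \eqref{eq:identity} holds, and all its terms except the last are treated as before. For the last term, Lemma~\ref{lem:gap} and $\norm{U}^2\le nc_{\max}$ give
\[
\delta\,|\E\ip{Q'_\perp}{U}|\le\E\big[G'\norm{U}\big]\le m\sqrt{nc_{\max}\epsilon}+\sqrt{nc_{\max}}\;\E[(G-m)_+].
\]
Let $\epsilon\downarrow0$ and then $m\to\infty$.
\end{proof}

\end{document}
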